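# A WEAK-TO-STRONG PRINCIPLE BELOW THE CRITICAL RELAXATION FOR EQUILIBRIUM AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study methods for finding a common solution of finitely many monotone equilibrium problems and nonexpansive fixed point problems. The methods have finite memory and constant real coefficients of either sign, and they evaluate each resolvent and each mapping once per step. Under three consistency conditions, every such method has a critical relaxation parameter $\lambda^*$, given by a frequency inequality. Below $\lambda^*$, the method converges weakly, and its viscosity version converges strongly whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Here the resolvent parameters stay away from zero and their consecutive ratios tend to one. Above $\lambda^*$, both conclusions fail in a Euclidean space. Thus weak convergence for all problems, however it was proved, implies strong convergence of the viscosity version for every smaller relaxation parameter. No Fejér monotonicity is assumed. For common fixed points of quasi-nonexpansive mappings with the demiclosedness property, we give the threshold explicitly and show that it can be strictly smaller. The case $\lambda=\lambda^*$ is not decided.

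**AMS (MOS) Subject Classification.** 47H09, 47H10, 47J25, 93D10

## 1. INTRODUCTION AND PRELIMINARIES

In what follows, $H$ denotes a real Hilbert space. Given a nonempty closed convex set $C\subset H$ and a bifunction $\phi:C\times C\to\mathbb R$, the *equilibrium problem* asks for $x\in C$ with
$$\phi(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $EP(\phi)$ for its solution set, $F(T)$ for the fixed point set of a mapping $T$, and $P_C$ for the metric projection onto $C$.

Takahashi and Takahashi [17] applied Moudafi's viscosity method [14] to find a point of $EP(\phi)\cap F(T)$ when $T$ is nonexpansive. Chang, Cho and Kim [6] then proved strong convergence of
$$u_n=J_{r_n}x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\alpha_nf(u_n)+(1-\alpha_n)Tu_n\big),\tag{1.2}$$
where $J_r$ is the resolvent of $\phi$ and $f$ is a contraction. In (1.2), $f$ and $T$ are evaluated at the same point. The scheme therefore arises from a weakly convergent one (see [16]) by substituting $\alpha_nf+(1-\alpha_n)T$ for $T$. This raises a general question: does a viscosity term make *every* weakly convergent method strongly convergent?

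The general principles known to us start from a descent property. Bauschke and Combettes [3] convert Fejér monotone methods into strongly convergent ones by means of projections. Aoyama and Kohsaka [2] treat viscosity iterations of strongly quasi-nonexpansive sequences. For coefficients of either sign, Combettes and Glaudin [7] give sufficient conditions for convergence, and Åkerman et al. [1] characterize the splitting methods with minimal lifting that are averaged.

In this paper we assume no descent property. For the linear methods defined below, we derive a Lyapunov inequality from convergence alone, after an arbitrarily small decrease of the relaxation parameter. It follows that weak convergence and strong viscosity convergence have the same threshold. The result covers methods that diverge for quasi-nonexpansive mappings (Example 2.5). Their convergence cannot be proved using only the inequalities $\|Tx-p\|\le\|x-p\|$ for solutions $p$.

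Several of our tools come from control theory. The multipliers are those of O'Shea, Zames and Falb (see [18, 20]), which Lessard, Recht and Packard [12] applied to optimization algorithms. Step (II) below is a variant of the homotopy argument of [13]. Periodic orbits serve as counterexamples in [9]. The closest converse result is due to Kharitenko and Scherer [10], who show that the multiplier test for one nonlinearity and a stable linear part is exact when the dimension is unrestricted. We follow their pattern of duality and interpolation. Here, however, there are several independent mappings, and the linear part necessarily has a pole at $1$. A dual solution then need not describe a bounded orbit. Steps (V) and (VI) overcome this difficulty.

Every bifunction is assumed to satisfy, for $x,y,z\in C$:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\to0+}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

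(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

We use the following known facts.

**Lemma 1.1.** ([5, 8]) *For $r>0$ and $x\in H$, exactly one point $J_rx\in C$ satisfies*
$$\phi(J_rx,y)+\tfrac1r\langle y-J_rx,J_rx-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $J_r$ is firmly nonexpansive, and $F(J_r)=EP(\phi)$.*

The definition gives $J_sx=J_r\big(J_sx+\frac rs(x-J_sx)\big)$, and hence
$$\|J_rx-J_sx\|\le|1-r/s|\,\|x-J_sx\|.\tag{1.3}$$

**Lemma 1.2.** ([4, 11])

(1) *If $T:H\to H$ is nonexpansive, then $I-T$ is demiclosed at zero: $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

(2) *If $\|s_n-p\|$ converges for each $p$ in a nonempty set containing all weak cluster points of $\{s_n\}$, then $\{s_n\}$ converges weakly to a point of that set.*

(3) *A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

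**Lemma 1.3.** ([19]) *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\varepsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\varepsilon_n\to0$. Then $a_n\to0$.*

Let $\mathbb T$ be the unit circle and $U_q$ the group of $q$-th roots of unity. For a square matrix $X$, put $\operatorname{Re}X=(X+X^*)/2$. The next statement is the strict Kalman–Yakubovich–Popov lemma.

**Lemma 1.4.** ([15]) *Let $\mathcal A,\mathcal B$ be real matrices, with $\mathcal A$ of spectral radius less than $1$. Let $\Phi$ be a real quadratic form whose Hermitian extension satisfies $\Phi((zI-\mathcal A)^{-1}\mathcal B\gamma,\gamma)>0$ for all $z\in\mathbb T$ and all complex $\gamma\neq0$. Then there are $\delta>0$ and a real quadratic form $\Psi$, possibly indefinite, such that*
$$\Psi(\mathcal A\zeta+\mathcal Bg)-\Psi(\zeta)\le\Phi(\zeta,g)-3\delta(\|\zeta\|^2+\|g\|^2),\quad\forall\zeta,g.$$

Real matrices and quadratic forms also act on columns of elements of $H$. Expansion in an orthonormal basis shows that the last inequality remains valid for such columns.

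**Problems.** Each index $i\in\{1,\dots,m\}$ is designated as either a *fixed point index* or an *equilibrium index*. A *problem* assigns a nonexpansive $T_i:H\to H$ to each index of the first kind and a bifunction $\phi_i$ to each index of the second kind. We require the intersection $\Omega$ of the sets $F(T_i)$ and $EP(\phi_i)$ to be nonempty. A nonexpansive $T:C\to H$ with a fixed point is included through $TP_C$, which has the same fixed points.

For a fixed point index, put $S_{i,n}=T_i$ and $\kappa_i=\frac12$. For an equilibrium index, let $S_{i,n}$ be the resolvent of $\phi_i$ with parameter $r_{i,n}>0$, and put $\kappa_i=1$. In both cases $Q=I-S_{i,n}$ satisfies
$$\langle Qx-Qy,x-y\rangle\ge\kappa_i\|Qx-Qy\|^2.\tag{1.4}$$

**Linear methods.** A method stores $\xi_n\in H^d$ and computes $x_n,g_n\in H^m$ by
$$\begin{cases}x_n=E\xi_n-Dg_n,\\ g_n^i=\lambda(x_n^i-S_{i,n}x_n^i),\quad 1\le i\le m,\\ \xi_{n+1}=A\xi_n-Bg_n+\alpha_nb\,(f(v_n)-w_n).\end{cases}\tag{1.5}$$
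Here $\lambda>0$ is the relaxation parameter and $A,B,E,D$ are constant real matrices. The matrix $D$ is strictly lower triangular, so the step is explicit. With $\mathbf 1$ denoting a column of ones, the consistency conditions are:

(L1) $A\mathbf 1=\mathbf 1$ and $E\mathbf 1=\mathbf 1$;

(L2) $A^n\to\mathbf 1\ell^{\top}$ for some $\ell\in\mathbb R^d$;

(L3) all entries of $c=B^{\top}\ell$ are positive.

The case $\alpha_n\equiv0$ is called the *plain method*. Condition (L1) makes every solution a rest point of it. Theorem 2.2 shows that convergence for all problems forces (L2) and (L3).

In the viscosity term, $b\in\mathbb R^d$ is any vector with $\ell^{\top}b=1$. Each of $v_n,w_n$ is any fixed expression $\omega^{\top}\xi_n+\omega'^{\top}g_n$ with $\omega^{\top}\mathbf 1=1$. Examples are a stored point, an evaluation point $x_n^i$, and a value $S_{i,n}x_n^i$.

**The thresholds.** Put $\Pi=\operatorname{diag}(c_i)$, $\kappa=\operatorname{diag}(\kappa_i)$ and
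$$K(z)=D+E(zI-A)^{-1}B,\qquad Z_\lambda(z)=K(z)+\lambda^{-1}\kappa.$$
By (L1) and (L2), we have $\ell^{\top}\mathbf 1=1$ and $\ell^{\top}A=\ell^{\top}$, and $A_0=A-\mathbf 1\ell^{\top}$ has spectral radius less than $1$. With $B_0=B-\mathbf 1c^{\top}$,
$$Z_\lambda(z)=\Theta(z)\mathbf 1c^{\top}+L(z),\qquad\Theta(z)=\frac{z+1}{2(z-1)},\tag{1.6}$$
where
$$L(z)=D+\lambda^{-1}\kappa-\tfrac12\mathbf 1c^{\top}+E(zI-A_0)^{-1}B_0=\sum_{l\ge0}L_lz^{-l}.$$
The real matrices $L_l$ decay geometrically, and $\Theta$ is purely imaginary on $\mathbb T\setminus\{1\}$.

A *multiplier* is a matrix function
$$M(z)=\operatorname{diag}\Big(c_i+\sum_{j=1}^hm_{ij}|1-z^j|^2\Big),\qquad h\ge0,\quad m_{ij}\ge0.$$
By (1.6), $\operatorname{Re}[MZ_\lambda]$ extends continuously to $z=1$, with value $\operatorname{Re}[\Pi L(1)]$. Consider the condition
$$\operatorname{Re}[M(z)Z_\lambda(z)]\ \text{ is positive definite for all }z\in\mathbb T.\tag{1.7}$$
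Let $\lambda^*$ be the supremum of the $\lambda$ for which (1.7) holds with some multiplier. Let $\lambda^\circ$ be the corresponding supremum for $M=\Pi$, that is,
$$\frac1{\lambda^\circ}=\sup_{z\in\mathbb T\setminus\{1\},\ \gamma\ne0}\frac{-\operatorname{Re}\gamma^*\Pi K(z)\gamma}{\gamma^*\Pi\kappa\gamma}.\tag{1.8}$$
Condition (1.7) persists when $\lambda$ decreases, and it holds with $M=\Pi$ for small $\lambda$. Also, the mean of $\operatorname{Re}(Z_\lambda)_{ii}$ over $\mathbb T$ is $\kappa_i/\lambda-c_i/2$. Hence $0<\lambda^\circ\le\lambda^*\le\min_i2\kappa_i/c_i$.

## 2. MAIN RESULTS

Our main theorem identifies $\lambda^*$ as the threshold for both kinds of convergence.

**Theorem 2.1.** *Let the method* (1.5) *satisfy* (L1)–(L3).

(1) *Let $0<\lambda<\lambda^*$. Take any problem in any real Hilbert space and any $\xi_0$, and assume that*

(i) *$\inf_nr_{i,n}>0$ and $r_{i,n+1}/r_{i,n}\to1$ for each equilibrium index $i$.*

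*For the plain method, $\sum\|g_n\|^2<\infty$ and $\xi_n\rightharpoonup\mathbf 1p$ for some $p\in\Omega$. If instead $f:H\to H$ is a contraction and*

(ii) *$\alpha_n\ge0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$,*

*then all entries of $\xi_n$ and $x_n$ converge strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$.*

(2) *Let $\lambda>\lambda^*$ and $r_{i,n}\equiv1$. There is a problem in a Euclidean space for which the plain method has a nonconstant periodic orbit. Started on this orbit, the method with $f\equiv0$ and $\alpha_n=1/(n+n_0)$ fails to converge for all large $n_0$.*

**Proof.** Steps (I)–(IV) prove part (1), and steps (V)–(VIII) prove part (2).

**(I)** We begin by constructing a Lyapunov function.

Choose a multiplier satisfying (1.7). Put
$$s_n=\ell^{\top}\xi_n,\quad\eta_n=\xi_n-\mathbf 1s_n,\quad y_n=x_n-\lambda^{-1}\kappa g_n,\quad e_n=\alpha_n(f(v_n)-w_n).$$
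The first and third lines of (1.5) give
$$\begin{aligned}s_{n+1}&=s_n-c^{\top}g_n+e_n,\\ \eta_{n+1}&=A_0\eta_n-B_0g_n+(b-\mathbf 1)e_n,\\ y_n-\mathbf 1s_n&=E\eta_n-(D+\lambda^{-1}\kappa)g_n.\end{aligned}\tag{2.1}$$
Only these linear relations are used in this step. For $n\ge h$, let
$$\zeta_n=(\eta_n;\ g_{n-1},\dots,g_{n-h};\ y_{n-1}-\mathbf 1s_n,\dots,y_{n-h}-\mathbf 1s_n),\qquad\rho_n^2=\|\zeta_n\|^2+\|g_n\|^2.$$
By (2.1), $\zeta_{n+1}=\mathcal A\zeta_n+\mathcal Bg_n+\mathcal Ce_n$ with constant real matrices. The matrix $\mathcal A$ is block triangular, and its diagonal blocks are $A_0$ and zero blocks. So its spectral radius is less than $1$.

Put $\bar s_n=s_n-\frac12c^{\top}g_n$ and $Q_{ij,n}=\langle g_n^i-g_{n-j}^i,\,y_n^i-y_{n-j}^i\rangle$. The expression
$$\Phi=\sum_ic_i\langle g_n^i,\bar s_n-y_n^i\rangle-\sum_{i,j}m_{ij}Q_{ij,n}$$
is a fixed quadratic form in $(\zeta_n,g_n)$.

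For $z\in\mathbb T\setminus\{1\}$, consider the complex solution $g_n=z^n\gamma$, $\xi_n=-z^n(zI-A)^{-1}B\gamma$ of the linear relations with $e_n=0$. It has
$$\zeta_0=(zI-\mathcal A)^{-1}\mathcal B\gamma,\qquad y_0=-Z_\lambda(z)\gamma,\qquad\bar s_0=-\Theta(z)c^{\top}\gamma.$$
Since $\Theta(z)$ is imaginary, $\Phi(\zeta_0,\gamma)=\gamma^*\operatorname{Re}[M(z)Z_\lambda(z)]\gamma$. This identity extends to $z=1$ by continuity, so Lemma 1.4 supplies $\Psi$ and $\delta$.

For $p\in\Omega$, define
$$V_n=\tfrac12\|s_n-p\|^2+\Psi(\zeta_n).$$
Fix $\sigma>0$ with $\sigma\sum m_{ij}\le\delta$, and suppose that at time $n$
$$\langle g_n^i,y_n^i-p\rangle\ge0,\qquad Q_{ij,n}\ge-\sigma\rho_n^2\qquad(1\le i\le m,\ 1\le j\le h).\tag{2.2}$$
Then
$$\begin{aligned}\tfrac12\|s_n-c^{\top}g_n-p\|^2-\tfrac12\|s_n-p\|^2&=-\langle c^{\top}g_n,\bar s_n-p\rangle\\&=-\Phi-\sum_ic_i\langle g_n^i,y_n^i-p\rangle-\sum_{i,j}m_{ij}Q_{ij,n}\\&\le-\Phi+\delta\rho_n^2.\end{aligned}$$
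The terms of $V_{n+1}$ containing $e_n$ equal $\langle e_n,s_n-p\rangle+O(\rho_n\|e_n\|+\|e_n\|^2)$. Lemma 1.4 and Young's inequality therefore give
$$V_{n+1}\le V_n-\delta\rho_n^2+\langle e_n,s_n-p\rangle+O(\|e_n\|^2).\tag{2.3}$$

**(II)** Next we show that, for all large $n$, (2.2) holds and
$$V_n\ge\delta\rho_n^2.\tag{2.4}$$

We verify (2.2) for every *damped run*, in which the second line of (1.5) is replaced by
$$g_n^i=t_n\lambda(x_n^i-S_{i,n}x_n^i),\qquad0<t_n\le1,\quad\vartheta\le t_{n+1}/t_n\le1.$$
The first inequality in (2.2) follows from (1.4), since $t_n\le1$.

For the second, let $k=n-j$ and $g'=t_n\lambda(x_k^i-S_{i,n}x_k^i)$. By (1.4),
$$\langle g_n^i-g',x_n^i-x_k^i\rangle-\lambda^{-1}\kappa_i\|g_n^i-g'\|^2\ge0.$$
Replacing $g'$ by $g_k^i$ turns the left side into $Q_{ij,n}$. By (1.3),
$$\|g'-g_k^i\|\le\big(1-\vartheta^h+|1-r_{i,n}/r_{i,k}|\big)\|g_k^i\|,$$
where the term involving $r$ is absent for a fixed point index. The vectors $g_n^i$, $g_k^i$ and $x_n^i-x_k^i$ are fixed linear functions of $(\zeta_n,g_n)$. By (i), we can therefore fix $\vartheta\in(0,1)$ and $n_1\ge h$ so that (2.2) holds for all damped runs and all $n\ge n_1$.

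Now fix $n\ge n_1$. Keep the given run up to $\xi_n$ and $g_n$, and continue it with $e_k=0$ and $t_k=\vartheta^{k-n}$ for $k\ge n$. Since $D$ is strictly lower triangular, this auxiliary run satisfies $\|g_k\|=O(t_k\|\xi_k-\mathbf 1p\|)$. The powers of $A$ are bounded and $\sum t_k<\infty$, so $\{\xi_k\}$ is bounded by the discrete Gronwall inequality. Consequently $g_k\to0$, $\zeta_k\to0$ and $\liminf V_k\ge0$. Summing (2.3) along the auxiliary run yields (2.4).

**(III)** We prove the assertion about the plain method.

First observe that, for any choice of $\alpha_n$,
$$\rho_n\to0\ \text{ and }\ s_n\rightharpoonup s\ \text{ along a subsequence}\quad\Longrightarrow\quad s\in\Omega.\tag{2.5}$$
Indeed, along this subsequence $x_n^i\rightharpoonup s$ and $x_n^i-S_{i,n}x_n^i\to0$. For an equilibrium index and $r=\inf_nr_{i,n}$, (1.3) gives $\|x-J_rx\|\le2\|x-J_{r_{i,n}}x\|$. So Lemma 1.2(1) applies to every index.

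If $\alpha_n\equiv0$, then (2.3) and (2.4) show that $V_n$ converges and $\sum\rho_n^2<\infty$. Hence $\|s_n-p\|$ converges for every $p\in\Omega$, and $\eta_n\to0$. The assertion follows from (2.5) and Lemma 1.2(2).

**(IV)** We prove strong convergence under (ii).

Let $\alpha<1$ be the contractive constant of $f$, and put $\theta=(1-\alpha)/2$. The contraction $P_\Omega f$ has a unique fixed point $x^*$, and we take $p=x^*$. Since $v_n-s_n$ and $w_n-s_n$ are $O(\rho_n)$,
$$\begin{aligned}\langle e_n,s_n-x^*\rangle&\le\alpha_n\big(\langle f(x^*)-x^*,s_n-x^*\rangle-2\theta\|s_n-x^*\|^2+O(\rho_n\|s_n-x^*\|)\big),\\ \|e_n\|^2&=O\big(\alpha_n^2(1+\|s_n-x^*\|^2+\rho_n^2)\big).\end{aligned}$$
Also $V_n\le\frac12\|s_n-x^*\|^2+O(\rho_n^2)$. Using (2.3), Young's inequality and $\alpha_n\to0$, we obtain for large $n$
$$V_{n+1}\le(1-\theta\alpha_n)V_n+\alpha_n\psi_n-\tfrac\delta2\rho_n^2+O(\alpha_n^2),\tag{2.6}$$
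where
$$\psi_n=\langle f(x^*)-x^*,s_n-x^*\rangle-\theta\|s_n-x^*\|^2.$$

Suppose that, for some $\varepsilon>0$, we have $\alpha_n\psi_n-\frac\delta2\rho_n^2>\varepsilon\alpha_n$ along a subsequence. Then $\psi_n>\varepsilon$ there, so $\{s_n\}$ is bounded on that subsequence. Since $\psi_n$ is bounded above, also $\rho_n\to0$ there. By (2.5), a further subsequence of $\{s_n\}$ converges weakly to some $s\in\Omega$. This gives $\langle f(x^*)-x^*,s-x^*\rangle\ge\varepsilon$, contradicting $x^*=P_\Omega f(x^*)$.

Thus Lemma 1.3 applies to (2.6), and $V_n\to0$. By (2.4), $\rho_n\to0$, and then $s_n\to x^*$. Part (1) follows.

**(V)** Let $\lambda>\lambda^*$. We express the failure of (1.7) by a measure.

Choose $\lambda_0\in(\lambda^*,\lambda)$ and $\varepsilon>0$ such that
$$\tau_i:=\kappa_i/\lambda_0-\varepsilon>\kappa_i/\lambda\quad\text{for all }i.$$
In steps (V)–(VII), $Z$ and $L$ refer to $\lambda_0$. A *measure* will mean a finite measure on $\mathbb T$ with positive semidefinite $m\times m$ matrix values. For such a measure, put
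$$F_i(j;\mu)=-\operatorname{Re}\int|1-z^j|^2\,(Z(z)\,d\mu)_{ii},\qquad G_i(j;\mu)=\int|1-z^j|^2\,d\mu_{ii}.$$
The function $|1-z^j|^2Z(z)$ is continuous and vanishes at $z=1$.

Our aim is to find a nonzero measure $\nu$, carried by $U_P\setminus\{1\}$ for some $P$, such that
$$F_i(j;\nu)+\varepsilon G_i(j;\nu)\ge0\quad\text{for all }i,j.\tag{2.7}$$

The functions $\operatorname{Re}[MZ]$ form a convex set of continuous Hermitian matrix functions on $\mathbb T$. This set misses the open cone of positive definite functions. By the Hahn–Banach and Riesz theorems, some measure $\mu\neq0$ satisfies $\int\operatorname{tr}(\operatorname{Re}[MZ]\,d\mu)\le0$ for every multiplier. Taking $M=\Pi$, and then letting one $m_{ij}$ tend to infinity, we get
$$\operatorname{Re}\int\operatorname{tr}(\Pi L\,d\mu)\le0,\qquad F_i(j;\mu)\ge0\quad\text{for all }i,j.\tag{2.8}$$
Since $Z(\bar z)=\overline{Z(z)}$, we may average $\mu$ with the measure $S\mapsto\overline{\mu(\bar S)}$. We may thus assume that $\mu$ is invariant under this operation, so that its moments are real.

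We need one observation about the pole. Let $X_0$ be real and positive definite, and let $u\in\mathbb R^m$ satisfy $c^{\top}u=0$. For $z\in\mathbb T\setminus\{1\}$ close to $1$, the matrix
$$X(z)=X_0-\frac{cu^{\top}-uc^{\top}}{\Theta(z)\|c\|^2}$$
is Hermitian and positive definite. By (1.6),
$$X(z)\to X_0,\qquad-\operatorname{Re}(Z(z)X(z))_{ii}\to u_i-(L(1)X_0)_{ii}\qquad(z\to1).\tag{2.9}$$

Suppose that $\mu$ is concentrated at $1$. Add a small positive multiple of the identity to $\mu(\{1\})$ and call the result $X_0$. By (2.8), the numbers $a_i=\varepsilon(X_0)_{ii}-(L(1)X_0)_{ii}$ satisfy $c^{\top}a>0$. Take
$$u=\frac{c^{\top}a}{c^{\top}\mathbf 1}\mathbf 1-a,\tag{2.10}$$
so that $c^{\top}u=0$ and $a_i+u_i>0$ for all $i$. By (2.9), the mass $X(z)$ placed at a root of unity $z\ne1$ close to $1$ satisfies (2.7).

**(VI)** We construct $\nu$ when $\mu$ is not concentrated at $1$.

Remove the atom at $1$, which leaves every $F_i(j;\mu)$ unchanged. Choose $q$ so that each $\mu_{ii}$ carried by a finite subgroup of $\mathbb T$ is carried by $U_q$. Write $\mu=\mu^0+\mu^1$, where $\mu^0$ is the restriction of $\mu$ to $U_q$. If $\mu^1=0$, take $\nu=\mu^0$.

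Otherwise, call $i$ *active* if $\mu_{ii}^1\neq0$. For an active index, the choice of $q$ gives
$$G_i(j;\mu^1)>0\quad\text{for all }j\ge1.\tag{2.11}$$
For an inactive index, the $i$-th row and column of $\mu^1$ vanish.

Let $R(t)=\int z^t\,d\mu^1$, a real matrix, and let $\pi_N(t)=\max\{0,1-|t|/N\}$. The Fejér mean
$$W_N(z)=\sum_t\pi_N(t)R(t)z^{-t}$$
is positive semidefinite. Let $\mu^{(N)}$ have density $W_N$ with respect to normalized arc length. Its moments are $\pi_N(t)R(t)$.

Fix an active $i$, and write $F^0,F^1,F^{(N)}$ for $F_i$ evaluated at $\mu^0,\mu^1,\mu^{(N)}$. For $j\ge0$,
$$|1-z^j|^2\Theta(z)=-\sum_{t=0}^j(z^t-z^{-t})+\tfrac12(z^j-z^{-j}).$$
Hence
$$F^1(j)=\sum_{t=0}^ja(t)+\beta(j)-\beta(0),\tag{2.12}$$
where
$$\begin{aligned}a(t)&=\big(c^{\top}(R(t)-R(-t))\big)_i,\\ \beta(t)&=-\tfrac12a(t)+\sum_{l\ge0}\big(L_l(R(t-l)+R(-t-l))\big)_{ii}.\end{aligned}$$

The same formula holds for $F^{(N)}$, with $\pi_NR$ in place of $R$. This replaces $a(t)$ by $\pi_N(t)a(t)$. Since $\pi_N$ is even and $1/N$-Lipschitz and $\sum l\|L_l\|<\infty$, it replaces $\beta(t)$ by $\pi_N(t)\beta(t)+O(1/N)$, uniformly in $t$. Put $j'=\min\{j,N\}$, so that $\pi_N(j)+j'/N=1$. Summation by parts gives, uniformly in $j$,
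$$F^0(j)+F^{(N)}(j)=\pi_N(j)F_i(j;\mu)+\frac1N\sum_{t=0}^{j'-1}\big(F^0(j)+F^1(t)-\beta(t)\big)+O(1/N).\tag{2.13}$$

To estimate the sum, let $w\in U_q$. Since $\mu^1(U_q)=0$, dominated convergence gives
$$\sum_{t=0}^{n-1}w^ta(t)=o(n),\qquad\sum_{t=0}^{n-1}w^t\beta(t)=o(n).$$
By (2.12), the increments of $F^1$ have the same property, and $F^1(n)=o(n)$. Another summation by parts shows that $\sum_{t=0}^{n-1}w^tF^1(t)=o(n)$ when $w\neq1$. Summing over $w\in U_q$ with the factors $w^{-j}$, we find, uniformly in $j$,
$$\sum_{t=0}^{n-1}F^1(t)=q\sum_{\substack{0\le t<n\\t\equiv j\ (\mathrm{mod}\ q)}}F^1(t)+o(n)\ge-nF^0(j)-o(n).$$
The inequality holds because $F^0$ is $q$-periodic and $F^0+F^1\ge0$.

Thus the right side of (2.13) is at least $-\chi(j')/N$, where the function $\chi(n)=o(n)$ does not depend on $N$ or $j$. Moreover,
$$G_i(j;\mu^{(N)})=\pi_N(j)G_i(j;\mu^1)+2R_{ii}(0)j'/N.$$
It follows that
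$$(F_i+\varepsilon G_i)(j;\mu^0+\mu^{(N)})\ge\varepsilon\pi_N(j)G_i(j;\mu^1)+\frac{2\varepsilon R_{ii}(0)j'-\chi(j')}N.\tag{2.14}$$
Choose $j_0$ with $\chi(n)\le\varepsilon R_{ii}(0)n$ for $n\ge j_0$. If $N\ge j_0$, the right side of (2.14) is at least $\varepsilon R_{ii}(0)/N$ for all $j\ge j_0$. By (2.11), it is positive for $1\le j<j_0$ once $N$ is large. We can therefore fix $N$ so that (2.14) has a positive lower bound over all $j\ge1$ and all active $i$.

It remains to discretize. For a multiple $P$ of $q$, let
$$\nu=\mu^0+\frac1P\sum_{z\in U_P\setminus\{1\}}W_N(z)\,\delta_z,$$
where $\delta_z$ is the unit mass at $z$. The function $\varphi_i=-\operatorname{Re}(ZW_N)_{ii}+\varepsilon(W_N)_{ii}$ is smooth on all of $\mathbb T$, because $\Theta$ is imaginary with a simple pole and $W_N(1)$ is real. For $1\le j\le P/2$, the means of $|1-z^j|^2\varphi_i$ over $U_P$ and over $\mathbb T$ differ by at most
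$$4\sum_{|t|\ge P/2}|\widehat\varphi_i(t)|,$$
which tends to zero as $P\to\infty$.

For large $P$, then, $\nu\neq0$ and (2.7) holds for active $i$ and $0\le j\le P/2$. It holds for all $j$ by evenness and $P$-periodicity. For inactive $i$, we have $F_i(j;\nu)=F_i(j;\mu)\ge0$. This proves (2.7).

**(VII)** We turn $\nu$ into a problem with a periodic orbit.

Let $H=\bigoplus_{z\in U_P\setminus\{1\}}\mathbb C^m$, regarded as a real Euclidean space. Let $\gamma_z^1,\dots,\gamma_z^m$ be the rows of $\nu(\{z\})^{1/2}$, and let $\gamma_z$ be the column formed by these vectors. Define
$$\hat g_n=(z^n\gamma_z)_z,\qquad\hat\xi_n=\big(-z^n(zI-A)^{-1}B\gamma_z\big)_z,\qquad\hat x_n=\big(-z^nK(z)\gamma_z\big)_z.\tag{2.15}$$
These sequences are $P$-periodic and satisfy the first and third lines of (1.5) with $\alpha_n=0$. The sequence $\hat g_n$ is nonzero and has mean zero, so it is not constant.

With $j=n-k$, (2.7) gives
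$$\langle\hat g_n^i-\hat g_k^i,\hat x_n^i-\hat x_k^i\rangle=F_i(j;\nu)+\frac{\kappa_i}{\lambda_0}G_i(j;\nu)\ge\tau_i\|\hat g_n^i-\hat g_k^i\|^2.$$
For $z\in U_P\setminus\{1\}$, the mean of $|1-z^j|^2$ over a period in $j$ is $2$. Averaging therefore gives $\langle\hat g_n^i,\hat x_n^i\rangle\ge\tau_i\|\hat g_n^i\|^2$.

Choose $\tau_i'\in(\kappa_i/\lambda,\tau_i)$. Only finitely many points occur, so there is $\varrho>0$ such that any two pairs in
$$\mathcal G_i=\{(0,0)\}\cup\{(x,\hat g_n^i):\|x-\hat x_n^i\|\le\varrho,\ 0\le n<P\}$$
satisfy $\langle g-g',x-x'\rangle\ge\tau_i'\|g-g'\|^2$.

For a fixed point index, $\lambda\tau_i'>\frac12$. The rule $x\mapsto x-g/\lambda$, for $(x,g)\in\mathcal G_i$, is then well defined and nonexpansive. Extend it to $T_i:H\to H$ by Lemma 1.2(3).

For an equilibrium index, put $\theta_i=\lambda\tau_i'-1>0$ and $Y_i(x-g/\lambda)=g/\lambda$ for $(x,g)\in\mathcal G_i$. Then $Y_i$ is well defined and $I-2\theta_iY_i$ is nonexpansive. By Lemma 1.2(3), $Y_i$ extends to a monotone Lipschitz mapping of $H$. The bifunction $\phi_i(u,y)=\langle Y_iu,y-u\rangle$ on $H\times H$ satisfies (A1)–(A4), and its resolvent with parameter $1$ is $(I+Y_i)^{-1}$.

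For this problem, $0\in\Omega$ and
$$\lambda(x-S_{i,n}x)=\hat g_n^i\quad\text{whenever }\|x-\hat x_n^i\|\le\varrho.\tag{2.16}$$
So $\hat\xi_n$ is an orbit of the plain method. It is not constant, because $g_n$ is a fixed continuous function of $\xi_n$.

**(VIII)** Finally, we show that the viscosity term does not destroy this orbit.

Take $f\equiv0$ and $\alpha_n=1/(n+n_0)$. Write $w_n=\omega^{\top}\xi_n+\omega'^{\top}g_n$, and let $\hat w_n$ be its value on the periodic orbit. Define
$$\Delta_0=0,\qquad\Delta_{n+1}=(A-\alpha_nb\omega^{\top})\Delta_n-\alpha_nb\hat w_n.$$
Since $\hat w_n$ contains only frequencies $z\neq1$, the equation $\Lambda_{n+1}=A\Lambda_n-b\hat w_n$ has a periodic solution. The sequence $\Delta_n'=\Delta_n-\alpha_n\Lambda_n$ satisfies
$$\Delta_{n+1}'=(A-\alpha_nb\omega^{\top})\Delta_n'+O(\alpha_n^2).$$

Write an element of $H^d$ as $\mathbf 1s+\eta$ with $\ell^{\top}\eta=0$, and give it the norm $\|s\|+\theta_0\sum_{l\ge0}\|A_0^l\eta\|$. The matrix $A-tb\omega^{\top}$ sends $(s,\eta)$ to
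$$\big((1-t)s-t\omega^{\top}\eta,\ \ A_0\eta-t(b-\mathbf 1)(s+\omega^{\top}\eta)\big).$$
The change in norm is at most $-t(1-O(\theta_0))\|s\|-(\theta_0-O(t))\|\eta\|$. For a fixed small $\theta_0>0$, this matrix is therefore nonexpansive for all small $t\ge0$. Hence $\sup_n\|\Delta_n\|=O(1/n_0)$.

For large $n_0$, we have $\|E\Delta_n\|\le\varrho$ for all $n$. By (2.16), the run of (1.5) from $\hat\xi_0$ is $\xi_n=\hat\xi_n+\Delta_n$, with $g_n=\hat g_n$. Since $g_n$ does not converge, neither does $\xi_n$. The theorem is proved. $\square$

The weak-to-strong principle is now a short consequence.

**Theorem 2.2.** *Assume* (L1), *and let $\lambda_1>0$. Suppose that, for every problem in a Euclidean space and every starting point, the plain method with $\lambda=\lambda_1$ and $r_{i,n}\equiv1$ converges to some $\mathbf 1p$ with $p\in\Omega$. Then* (L2) *and* (L3) *hold, and part* (1) *of Theorem* 2.1 *applies to every $\lambda\in(0,\lambda_1)$. In particular, for these $\lambda$ and under* (i) *and* (ii), *the viscosity method converges strongly in every real Hilbert space.*

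**Proof.** Taking every $S_{i,n}$ to be the identity gives (L2).

Next take $H=\mathbb R$, let $S_{i,n}=(1-t)I$ for one index $i$ and a small $t>0$, and let the other mappings be the identity. For an equilibrium index, $(1-t)I$ is the resolvent of $\frac t{1-t}x(y-x)$. Then $\Omega=\{0\}$. The iteration matrix is $A-\lambda_1tB_{\cdot i}E_{i\cdot}$, where $B_{\cdot i}$ is the $i$-th column of $B$ and $E_{i\cdot}$ is the $i$-th row of $E$. It has an eigenvalue $1-\lambda_1tc_i+O(t^2)$. If $c_i=0$, it has the left eigenvector $\ell^{\top}$ with eigenvalue $1$. Convergence therefore forces $c_i>0$, which is (L3).

Part (2) of Theorem 2.1 now gives $\lambda_1\le\lambda^*$. $\square$

Recall that $T$ is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x$ and all $p\in F(T)$. For such mappings the relevant threshold is (1.8).

**Theorem 2.3.** *Assume* (L1)–(L3). *Allow the $T_i$ to be quasi-nonexpansive mappings with $I-T_i$ demiclosed at zero.*

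(1) *If $0<\lambda<\lambda^\circ$, the conclusions of Theorem* 2.1(1) *hold, with* (i) *weakened to $\inf_nr_{i,n}>0$.*

(2) *If $\lambda>\lambda^\circ$ and there are no equilibrium indices, the conclusion of Theorem* 2.1(2) *holds with smooth quasi-nonexpansive mappings.*

(3) *If $m=1$ or $d=1$, then $\lambda^\circ=\lambda^*$.*

**Proof.** (1) Take $M=\Pi$ and $h=0$ in steps (I)–(IV). The second inequality of (2.2) is then absent. The remaining arguments use only demiclosedness, the lower bound on $r_{i,n}$, and (1.4) with $y\in\Omega$.

(2) The matrix $\operatorname{Re}[\Pi Z_\lambda]$ has a negative eigenvalue on an open arc. Choose a root of unity $z_1\neq1$ on this arc at which no $K_{ii}$ vanishes. This is possible because each $K_{ii}$ is rational with a pole at $1$. Choose a positive definite $X_1$ such that $a_i=-\operatorname{Re}(Z_\lambda(z_1)X_1)_{ii}$ satisfies $c^{\top}a>0$.

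Apply (2.9) to $Z_\lambda$, with $u$ from (2.10) and with $X_0$ a small multiple of the identity. We obtain a root of unity $z_2\notin\{1,z_1\}$, at which no $K_{ii}$ vanishes, and a positive definite $X_2$ such that
$$-\operatorname{Re}\big(Z_\lambda(z_1)X_1+Z_\lambda(z_2)X_2\big)_{ii}>0\quad\text{for all }i.$$

Define (2.15) from $\nu=X_1\delta_{z_1}+X_2\delta_{z_2}$, with $P$ the least common order of $z_1$ and $z_2$. The last inequality says that $\|\hat x_n^i-\hat g_n^i/\lambda\|<\|\hat x_n^i\|$. Both frequency components of $\hat x_n^i$ are nonzero, so the points $\hat x_0^i,\dots,\hat x_{P-1}^i$ are distinct. For each $i$, take smooth functions $\chi_n^i:H\to[0,1]$, equal to $1$ near $\hat x_n^i$ and with sufficiently small disjoint supports. Put
$$T_ix=\sum_{n=0}^{P-1}\chi_n^i(x)\,(x-\hat g_n^i/\lambda).$$
Then $T_i0=0$ and $\|T_ix\|<\|x\|$ for $x\neq0$, so $T_i$ is quasi-nonexpansive. Property (2.16) holds for some $\varrho>0$, and step (VIII) applies unchanged.

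(3) If $m=1$, the multiplier is a positive scalar and does not affect (1.7). If $d=1$, then $L$ is constant, so (1.7) at $z=1$ already implies (1.7) with $M=\Pi$. $\square$

**Example 2.4.** Scheme (1.2) with $\beta_n\equiv\beta\in(0,1)$ has the form (1.5). Take $d=1$, $m=2$, $\lambda=1$, $A=b=1$, $E=\mathbf 1$, $D_{21}=1$ and $B=(1-\beta)(1,1)$. Take also $v_n=u_n$ and $w_n=Tu_n$, with viscosity weight $(1-\beta)\alpha_n$. Then
$$\operatorname{Re}\gamma^*\Pi Z_1(z)\gamma=\tfrac{1-\beta}2\big(|\gamma_1|^2+\beta|\gamma_1+\gamma_2|^2\big),$$
so $\lambda^*=\lambda^\circ>1$. Theorem 2.3 thus contains Theorem 2.1 of [6] for constant $\beta_n$.

**Example 2.5.** For two fixed point indices, consider
$$u_{n+1}=u_n-\lambda(I-T_1)(2u_n-u_{n-1})-\lambda(I-T_2)u_n+\alpha_n(f(u_n)-u_n).$$
We claim that
$$\lambda^\circ=\sqrt5-2<\tfrac14=\lambda^*.$$
Here $\xi_n=(u_n,u_{n-1})$, $\Pi=I$ and
$$K(z)=\frac1{z-1}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac1z\begin{pmatrix}1&1\\0&0\end{pmatrix}.$$
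Therefore
$$-\operatorname{Re}\gamma^*K(z)\gamma\le\tfrac32|\gamma_1|^2+2|\gamma_1||\gamma_2|+\tfrac12|\gamma_2|^2,$$
with equality for $z=-1$ and $\gamma_1,\gamma_2\ge0$. Formula (1.8) gives $1/\lambda^\circ=2+\sqrt5$.

Now take $M=\operatorname{diag}(1,\,1+\frac12|1-z|^2)$ and put $t=\operatorname{Re}z$. The matrix $\operatorname{Re}[MZ_{1/4}]$ has diagonal entries $\frac32+t$ and $\frac32(2-t)$, and upper right entry $\frac14(2\bar z+z-3)$. Its determinant is $\frac18(1+t)(31-16t)\ge0$. Hence (1.7) holds for every $\lambda<\frac14$. At $\lambda=\frac14$, the plain method with $T_1=T_2=-I$ has the orbit $u_n=(-1)^n$. By Theorem 2.1(1), $\lambda^*=\frac14$.

For $\sqrt5-2<\lambda<\frac14$ and under (ii), this viscosity method therefore converges strongly for all nonexpansive $T_1,T_2$ with a common fixed point, although it can fail to converge for smooth quasi-nonexpansive ones.
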